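\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sub}{2^{O(\sqrt{\log n})}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Maintaining connected components by randomised SQL views with subpolynomial overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the connected components of an arbitrary undirected graph can be kept up to date by ordinary incremental view maintenance with subpolynomial overhead. For vertex IDs from a universe of size $n$, we define the components by $O(\log^2 n)$ non-recursive, randomised SQL views holding $O((|V|+|E|)\log^4 n)$ rows. For any constant $c$, and any graph and edge update chosen independently of the random seed, with probability at least $1-n^{-c}$ the answer is correct and only $\sub$ rows change, plus $O(\log n)$ for each vertex whose label changes. A consequence is a strongly history-independent Monte Carlo data structure for dynamic connectivity with expected update time $\sub$. To our knowledge, subpolynomial bounds of either kind were known for forests but not for general graphs.
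\end{abstract}

\section{Introduction}

Connected component analysis is often applied to data held in a relational database. B\"ogeholz, Brand and Todor~\cite{BBT} showed that such data need not be exported. Their algorithm, Randomised Contraction, maps each vertex to the first member of its closed neighbourhood in a random order, contracts, and repeats. It finishes after an expected $O(\log|V|)$ SQL queries.

The contents of a database change, however, and running the algorithm again costs at least linear time even when a single edge is new. The usual remedy is the materialised view. One declares the result by queries, and the engine pushes each changed row through them using generic rules~\cite{GMS,DD,DBSP}. The cost is governed by the number of rows that change in the intermediate tables.

Whether this remedy works for connected components is thus a question about static algorithms. Can components be computed so that \emph{every intermediate table} is almost unaffected by the insertion or deletion of an edge? For forests they can~\cite{Acar04,Acar20}. For general graphs, the standard formulation by label propagation may rewrite a linear number of rows after an update that changes no label.

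We answer the question with a new algorithm, Stable Contraction. With vertex IDs taken from a universe of size $n$, it has the following properties (Theorem~\ref{T:main} and Corollary~\ref{C:hi}).

\begin{LaTeXdescription}
\item[In-database execution.] It is a fixed list of $O(\log^2 n)$ non-recursive views, built from standard relational operations and scalar functions over a finite field. No update procedure has to be written.

\item[Stability.] For any graph and update chosen independently of the seed, with high probability the output is correct and $\sub=n^{o(1)}$ rows change. The bound is not amortised. Storing the label of every vertex explicitly adds $O(\log n)$ rows for each label that changes.

\item[History independence.] All tables are functions of the current graph and the seed. They can be stored so that the memory contents reveal nothing else about past updates.
\end{LaTeXdescription}

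These guarantees have a price. Unlike Randomised Contraction, the algorithm errs with polynomially small probability, and its space exceeds the input size by a polylogarithmic factor. It is also slower than the best hand-written, history-dependent data structures. The contribution is theoretical, and we report no experiments.

Section~\ref{S:related} reviews related work and Section~\ref{S:problem} defines the model. Section~\ref{S:simple} explains the obstacles met by simpler approaches. Section~\ref{S:new} gives the algorithm and Section~\ref{S:analysis} its analysis, after which we conclude. The Appendix treats history independence.

\section{Related work}\label{S:related}

Dynamic connectivity can be solved in polylogarithmic amortised time~\cite{HK,HDT}. Kapron, King and Mountjoy~\cite{KKM} obtained a polylogarithmic worst-case bound with a Monte Carlo algorithm, and Meierhans and Probst Gutenberg~\cite{MP} an expected worst-case bound with a Las Vegas one; see also~\cite{MPY}. These structures record past decisions, such as edge levels, earlier choices of spanning forest, or the time of the last rebuild. Their state is not a function of the current graph, so it is not a view.

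Connectivity can also be maintained by first-order update rules~\cite{PI}. The auxiliary relations used there may change in polynomially many rows. Schmidt and Schwentick~\cite{SS} achieve constant parallel update time with $O(n^{1/2+\epsilon})$ work.

The closest earlier work concerns change propagation, which updates a static computation by redoing the steps whose inputs have changed. Acar et al.~\cite{Acar04} proved that randomised tree contraction is stable in this sense and derived history-independent dynamic trees. This was extended to parallel batches in~\cite{Acar20}. Both results require the input to be a forest. We remove that restriction, at a cost of $\sub$ per update in place of their $O(\log n)$.

Most of our building blocks are known. We grow a forest by Bor\r{u}vka's method, and find edges leaving its trees by the cancelling sums of Ahn, Guha and McGregor~\cite{AGM} and of~\cite{KKM}, with a polynomial fingerprint test~\cite{CF}. We form the sums along Euler tours~\cite{TV,HK} by Randomised Contraction, and Lemma~\ref{L:tour} is the counterpart for that algorithm of the analysis in~\cite{Acar04}. Balancing the loss per level against the number of levels is also familiar from dynamic graph hierarchies, as surveyed in~\cite{MP}.

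The new step is Lemma~\ref{L:ties}. It shows that one sketch can be reused for $\Theta(\sqrt{\log n})$ adaptive rounds and still return the \emph{exact} minimum edge of each cut we ask about. Its proof uses the sprinkling technique of percolation theory~\cite{AKS}. Exactness makes the outcome of all these rounds a minimum spanning forest, which is stable.

\section{Problem description}\label{S:problem}

The graph $G=\langle V,E\rangle$ is given by a vertex table and an edge table with rows $(v,w)$, $v<w$. Vertex IDs lie in $\{0,\dots,n-1\}$, where $n=2^b$ is fixed in advance and sufficiently large. Logarithms are binary and a word has $\Theta(\log n)$ bits. An \emph{update} inserts or deletes one edge or one isolated vertex. The required output is a table \textit{Result} giving each vertex its \emph{label}, the smallest ID in its component.

A \emph{view} is a set of rows of $O(1)$ words, defined from the input tables and earlier views by one of these operations:
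\begin{enumerate}
\item a row-wise operation, which drops an input row or extends it to one or more output rows using scalar functions;
\item a union, or an equi-join that keeps all columns;
\item a \textbf{group by} with the aggregates \textbf{min} or \textbf{bit\_xor}, including \textbf{select distinct};
\item \textbf{lead}, which attaches to each row the next value in its sorted group.
\end{enumerate}
Scalar functions may read a random \emph{seed}, which is drawn once. The number of rows \emph{changed} by an update is the size of the symmetric difference between old and new contents, summed over all views.

With ordered indexes, the standard maintenance rules spend $O(\log n)$ time per changed input or output row of an operation, apart from evaluating scalar functions. For a join, one handles deletions before insertions, so that every pair generated is a true change. In a union, a \textbf{group by} or a \textbf{lead}, one changed input row changes at most three output rows.

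\section{Simple solution attempts}\label{S:simple}

The first candidate is label propagation, in which every vertex repeatedly takes the smallest label in its closed neighbourhood. Take a cycle on $n$ vertices and delete an edge at vertex $0$. No final label changes, but about half of the vertices now receive it in a different iteration. Thus $\Omega(n)$ rows change, even if only differences between iterations are stored.

The second candidate is Randomised Contraction with its random orders fixed. It meets two obstacles. One is renaming: when a vertex of high degree changes its representative, all its edges are rewritten. The other is accumulation: a changed edge alters choices at its endpoints, and these alter more edges in the next step. Losing even a constant factor in each of $\Theta(\log n)$ steps gives only a polynomial bound.

Renaming can be avoided by leaving edges at their original endpoints and letting each cluster sample an outgoing edge from a sketch~\cite{AGM}. That method uses fresh randomness in every round, so accumulation remains. If instead each cluster always chose its first outgoing edge in one fixed order, the result would be a minimum spanning forest, in which an update changes at most two edges. But the clusters would then depend on the order, and the usual guarantee for the sketch would be lost.

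We therefore keep each order for as long as we can prove that its sketch works, and only then replace it.

\section{The new algorithm}\label{S:new}

\subsection{The basic idea}\label{S:basic}

The algorithm has $L$ \emph{phases}. Phase $j$ uses a total order $\prec_j$ on all possible edges and a set $T_j$ of \emph{roots}, where $V=T_0\supseteq T_1\supseteq\dots\supseteq T_L$.

Let $F_0=\emptyset$. Let $G/T_j$ be the multigraph obtained by identifying all vertices of $T_j$. Define $F_j$ as its minimum spanning forest when the edges of $F_{j-1}$ come first and the others follow, each group being sorted by $\prec_j$.

We regard $F_j$ as a forest on $V$. Each of its trees contains at most one vertex of $T_j$, and a tree containing none is a whole component of $G$. Since $T_j\subseteq T_{j-1}$, the forest $F_{j-1}$ is acyclic in $G/T_j$, so $F_{j-1}\subseteq F_j$. If $T_L=\emptyset$, the trees of $F_L$ span the components of $G$.

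We approach $F_j$ in \emph{rounds}, starting from $F_{j,0}=F_{j-1}$. The vertex sets of the trees of $F_{j,\rho}$ are its \emph{clusters}. An edge of $G$ is \emph{outgoing} for a cluster if exactly one endpoint lies in it. A cluster is \emph{active} if it has an outgoing edge and contains no vertex of $T_j$. Every active cluster \emph{picks} its $\prec_j$-first outgoing edge, and $F_{j,\rho+1}$ is $F_{j,\rho}$ together with all picks.

Each pick is the first edge across a cut of $G/T_j$, so $F_{j,\rho}\subseteq F_j$. When no cluster is active we have $F_{j,\rho}=F_j$, because any further edge would close a cycle or connect two roots.

\subsection{Randomisation}

Fix an integer $c\ge1$. Hidden constants may depend on it. Put
\begin{gather*}
\ell=2(c+2)b,\quad k=2^{\lceil\sqrt b\rceil},\quad s=8k\ell,\quad \kappa=s\ell,\\
L=\lceil \ell/\log k\rceil,\quad J=\lceil\log s\rceil,\\
Q=128\kappa,\quad B=(2b+3)Q+1.
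\end{gather*}
Each phase runs for $J$ rounds. Note that $L$ and $J$ are $O(\sqrt{\log n})$, that $\kappa$ and $B$ are $\sub$, and that $2^{-\ell}=n^{-2c-4}$.

We extend the finite fields method of~\cite{BBT} to higher degree. Let $\F=\mathrm{GF}(2^{2\ell})$, with elements also read as $2\ell$-bit integers. A \emph{hash function} is a uniformly random polynomial over $\F$ of degree less than $\kappa$. Its values are uniform and $\kappa$-wise independent. All hash functions below are drawn independently. To \emph{sample at rate $\lambda$} means to keep the keys whose value under a new hash function is below $\lambda|\F|$.

The set $T_j$ is a sample of $T_{j-1}$ at rate $1/k$. Hence
\begin{equation}\label{E:roots}
\Pr(T_L\ne\emptyset)\le nk^{-L}\le n2^{-\ell}.
\end{equation}

The \emph{code} of a pair $(v,w)$ is $vn+w$. In phase $j$ we draw samples $S_1,\dots,S_B$ of the edge codes, at rates
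\[
\lambda_i=2^{\lfloor (i-1)/Q\rfloor}/(8n^2).
\]
The rate doubles only once every $Q$ samples, and $\lambda_B=1$. The \emph{class} of an edge is the least $i$ for which it lies in $S_i$. The order $\prec_j$ sorts edges by class and then by code.

\subsection{Finding the first outgoing edge}\label{S:sketch}

In phase $j$, the \emph{items} of a vertex $v$ are its incident edges and, if $v\in T_j$, a marker with code $vn+v$ and class $0$.

The seed includes an independent uniform $z\in\F$; we take $z^0=1$. The \emph{sketch} of $v$ is formed as follows. For every item, say with code $x$ and class $i$, and for each $p$ among the first $2b\ell$ primes, add the pair $(x,z^x)$ to the \emph{cell} $(i,p,x\bmod p)$. Addition is bitwise exclusive or. Only cells that receive a contribution are stored. The number of possible cells is $M=B\log^{O(1)}n$.

The sketch of a cluster is the cell-wise sum of the sketches of its vertices. Edges with both endpoints in the cluster cancel, leaving the outgoing edges and at most one marker. A cell with value $(x,y)$ \emph{passes} if $y=z^x$, as it does whenever exactly one item is left in it.

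Among its passing cells, each cluster selects the least pair (class, $x$). We keep the selection if $x$ is the code of an edge in $E$. A cluster with a root selects its marker, which this last test discards.

\subsection{Summing over clusters}\label{S:tours}

To add up sketches over the trees of a forest $F$, we turn the trees into cycles. The \emph{tour graph} $H_0$ has a node $(u,v)$, identified with its code, whenever $u=v\in V$ or $uv\in F$. The successor of $(u,v)$ is $(v,w)$, where $w$ follows $u$ cyclically in the sorted closed $F$-neighbourhood of $v$. Each node is joined to its successor. This graph has maximum degree at most two, and its components are the Euler tours of the trees. Adding or removing an edge of $F$ changes $O(1)$ successors.

Node $(v,v)$ carries the sketch of $v$ as its \emph{payload}, and the other nodes start with none. We now run $\tau=3\ell$ steps of Randomised Contraction. Step $t$ orders the nodes $y$ by $(h_t(y),y)$, where $h_t$ is a hash function. It maps each node $x$ to the first node $r_t(x)$ of its closed neighbourhood $N_t[x]$ in $H_t$. The graph $H_{t+1}$ is the image of $H_t$ under $r_t$, without loops or duplicate edges. Payloads of nodes with the same image are added. Isolated nodes are retained.

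The maximum degree stays at most two. Indeed, if both neighbours of $x$ choose $x$, then so does $x$. Each set $r_t^{-1}(x)$ is therefore connected, and a step merely shortens paths and cycles. Once a tour has become a single node, that node holds the sketch of the cluster.

\subsection{SQL implementation}

\begin{figure}
\scriptsize
\begin{verbatim}
procedure Contract(F, X[0], agg)
  N[0](x,y) := pairs with y in the closed
    neighbourhood of x in the tour graph of F
  for t = 0, ..., tau-1
    create view R[t] as
      select x, min((h_t(y), y)).y as r
      from N[t] group by x;
    create view N[t+1] as
      select distinct R1.r as x, R2.r as y
      from N[t] as N, R[t] as R1, R[t] as R2
      where N.x = R1.x and N.y = R2.x;
    create view X[t+1] as
      select r as x, cell, agg(val) as val
      from X[t] join R[t] using (x)
      group by r, cell;
  return X[tau]

procedure StableContraction
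  F := empty table
  for j = 1, ..., L
    Sk(x,cell,val) := vertex sketches of phase j
    repeat J times
      Top := Contract(F, Sk, bit_xor)
      create view Pick as
        select x,
          min((cell.class, val.code)).code as code
        from Top where val.check = pow(z, val.code)
        group by x;
      F := F union (select v, w from Pick join E
                    on code = v*n + w)
  Lab[tau] := Contract(F, vertex IDs, min)
  for t = tau-1, ..., 0          -- output views
    create view Lab[t] as
      select R.x, U.val
      from R[t] as R join Lab[t+1] as U on R.r = U.x;
  Result := rows of Lab[0] with x of the form (v,v)
\end{verbatim}
\caption{Stable Contraction in SQL-like notation. The loops run once, when the views are defined, and every definition receives a new name. Tuples are compared lexicographically.}
\label{F:sql}
\end{figure}

Figure~\ref{F:sql} assembles the algorithm. Each definition in it stands for $O(1)$ operations of Section~\ref{S:problem}. Cyclic successors are computed by \textbf{lead}, after which the last row of each group is joined with the group's minimum.

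After the last phase we contract once more. This time node $(v,v)$ has payload $v$, in a single cell, and payloads are combined by \textbf{min}. The label of $v$ can then be found by following $r_0,\dots,r_{\tau-1}$ from $(v,v)$. The $O(\log n)$ \emph{output views} compose these maps back to front, as in the fast variant of~\cite{BBT}, and produce \textit{Result}. In all there are $O(LJ\tau)=O(\log^2n)$ views.

\section{Performance analysis}\label{S:analysis}

Throughout, $F_j$ and $F_{j,\rho}$ denote the forests defined in Section~\ref{S:basic}. They do not depend on $z$ or on the functions $h_t$. We show that they are stable, that the sketches find them, and that the sums over them are stable too.

\subsection{Stability of the forests}

A difference can grow by a constant factor in every round. Over a whole phase, however, it roughly doubles at worst.

\begin{lemma}\label{L:forest}
Let $G'$ be $G$ with one more edge $e$, and let $F'_{j,\rho}$ be its forests. For every seed, every $j\le L$ and every $\rho\le J$,
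\[
|F_{j,\rho}\sd F'_{j,\rho}|+1\le 2^L5^J.
\]
\end{lemma}

\begin{IEEEproof}
Add an edge $g$ to a multigraph with ordered edges and minimum spanning forest $F$. If $g$ joins two trees, the new forest is $F+g$. Otherwise it is $F$ or $F+g-f$, where $f$ is the last edge in the order on the $F$-path between the ends of $g$. The edge $f$ does not depend on the position of $g$. So adding an edge, or moving one edge within the order, changes the forest in at most two edges.

Let $\delta_j=|F_j\sd F'_j|$. The instance defining $F'_j$ arises from the one defining $F_j$ by adding $e$ and moving $\delta_{j-1}$ edges into or out of the first group. Hence $\delta_j\le2(\delta_{j-1}+1)$. As $\delta_0=0$, we get $\delta_j\le2^{j+1}-2$. The quantity in the lemma is thus at most $2^L$ when $\rho=0$.

Suppose the forests differ in $\delta$ edges before a round. A cluster containing no endpoint of these edges or of $e$ is a cluster in both forests and behaves identically in both. Each forest has at most $2(\delta+1)$ other clusters. After the round the difference is at most $\delta+4(\delta+1)$, so $\delta+1$ grows at most fivefold.
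\end{IEEEproof}

\subsection{Reusing one order for a whole phase}

Fix a phase $j$. An active cluster may be very large, but its outgoing edges are all linked to a common core by earlier edges.

\begin{lemma}\label{L:core}
Every active cluster $C$ of $F_{j,\rho}$ contains a set $K(C)$ of $2^\rho$ vertices of $T_{j-1}$ with the following property. If $g$ is an outgoing edge with endpoint $v\in C$, then $v$ is joined to every vertex of $K(C)$ by a path inside $C$ whose edges lie in $F_{j-1}$ or precede $g$ in $\prec_j$.
\end{lemma}

\begin{IEEEproof}
For $\rho=0$, the cluster is a tree of $F_{j-1}$ that is not a whole component of $G$. It therefore contains a vertex of $T_{j-1}$, which we take as $K(C)$.

Now let $C$ be active in $F_{j,\rho+1}$. It is a union of clusters $C_1,\dots,C_m$ of $F_{j,\rho}$. All of them were active, and their picks lie inside $C$, so $m\ge2$. Since $F_j$ is a forest, the $m$ picks form a tree on these clusters, with $m-1$ edges. Exactly one edge was thus picked twice, say by $C_1$ and $C_2$. Following the picks from any $C_i$ leads to this pair. Put $K(C)=K(C_1)\cup K(C_2)$.

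Start in the cluster containing $v$ and follow the picks until both $C_1$ and $C_2$ have been visited. The first pick precedes $g$. Each pick is outgoing for the next cluster, so the next pick comes no later. Hence all picks on the route precede $g$.

In each visited cluster $C_i$, the points of entry and exit are endpoints of $g$ or of these picks. By induction they are joined to all of $K(C_i)$ by edges of the required kind. Concatenating these paths with the picks proves the claim.
\end{IEEEproof}

We need an inequality of Bellare and Rompel~\cite{BR}. If $X$ is a sum of $u$-wise independent variables in $[0,1]$, where $u\ge4$ is even, and $X$ has mean $\mu$, then
$\Pr(|X-\mu|\ge A)\le 8((u\mu+u^2)/A^2)^{u/2}$ for all $A>0$. For even $u\ge8$ and $\mu\ge8u$, this gives
\begin{equation}\label{E:tail}
\Pr(X=0)\le 8(3/8)^u\le2^{-u}.
\end{equation}

\begin{lemma}\label{L:ties}
For any fixed $G$ and $j$, the following hold except with probability $O(Bn2^{-\ell})$.
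\begin{enumerate}
\item[(i)] $F_{j,J}=F_j$.
\item[(ii)] For every active cluster of every $F_{j,\rho}$, fewer than $\ell$ outgoing edges belong to the class of its pick.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Condition on the earlier phases, which fixes $F_{j-1}$ and $T_{j-1}$. Call the trees of $F_{j-1}$ \emph{old clusters}. Let $d(U)$ be the number of edges of $G$ leaving a vertex set $U$, and let $\Lambda_i=\lambda_1+\dots+\lambda_i$.

A \emph{prefix component} is a component of the graph formed by $F_{j-1}$ and some initial segment of $E$ under $\prec_j$. It is an \emph{$i$-block} if that segment consists of the edges of class less than $i$. An $i$-block $U$ is \emph{light} if $\lambda_i d(U)\le1/8$. We first establish three events, none of which refers to the picks.

\emph{Event 1: every prefix component with at least $s$ vertices of $T_{j-1}$ contains a vertex of $T_j$.}
The prefix components form a laminar family, so there are fewer than $2n$ of them. They are independent of the hash function that selects $T_j$. For each one in question, the expected number of vertices of $T_j$ is at least $s/k=8\ell$. By~\eqref{E:tail}, the event fails with probability at most $2n2^{-\ell}$.

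\emph{Event 2: for every $i$ and every union $U$ of fewer than $s$ old clusters with $\Lambda_i d(U)\ge8\kappa$, some edge of class at most $i$ leaves $U$.}
Count the pairs $(g,i')$ such that $g$ leaves $U$, $i'\le i$ and $g\in S_{i'}$. This is a sum of $\kappa$-wise independent indicators with mean $\Lambda_i d(U)$. By~\eqref{E:tail} it vanishes with probability at most $2^{-\kappa}$. There are at most $n^s\le2^{\kappa/2}$ sets $U$, so the event fails with probability at most $B2^{-\kappa/2}\le B2^{-\ell}$.

For the third event, define a \emph{search} from a light $i$-block. List the edges leaving that block in order of code, and examine the list from the front. An examined edge is a \emph{hit} if it lies in $S_i$. When a hit leads to a light $i$-block not reached before, append the edges leaving that block which are not yet listed, again in order of code.

\emph{Event 3: for every $i$, every search from a light $i$-block has fewer than $\ell$ hits.}
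Condition also on $S_1,\dots,S_{i-1}$. This fixes the $i$-blocks and leaves the distribution of $S_i$ unchanged. A light block contributes at most $\Delta=\lfloor1/(8\lambda_i)\rfloor$ edges to the list. At most $\ell$ blocks have contributed before the $\ell$-th hit, so the first $\ell$ hits occur among the first $\ell\Delta$ positions.

The positions of these hits determine the search up to that point. They therefore determine $\ell$ distinct edges, all of which must lie in $S_i$. So a given search has $\ell$ or more hits with probability at most
\[
\binom{\ell\Delta}{\ell}\lambda_i^\ell\le(\mathrm{e}\Delta\lambda_i)^\ell\le(\mathrm{e}/8)^\ell\le2^{-\ell}.
\]
The event fails with probability at most $Bn2^{-\ell}$.

Assume all three events. Let $C$ be an active cluster of $F_{j,\rho}$, let $g^*$ be its pick, and let $i$ be the class of $g^*$.

Consider the prefix component, for the segment of edges preceding $g^*$, that contains the endpoint of $g^*$ in $C$. No such edge leaves $C$, so this component lies within $C$ and misses $T_j$. By Lemma~\ref{L:core} it contains $K(C)$. Event~1 now gives $2^\rho<s$. Hence no cluster of $F_{j,J}$ is active, which proves~(i).

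Since no edge of class less than $i$ leaves $C$, the cluster is a union of $i$-blocks. We claim that each such block $U$ is light. For $i\le Q$ this follows from $d(U)\le n^2$. Let $i>Q$. No old cluster inside $C$ is a whole component of $G$, so each contains a vertex of $T_{j-1}$. By Event~1, $U$ consists of fewer than $s$ old clusters. No edge of class less than $i$ leaves $U$, so Event~2 gives $\Lambda_{i-1}d(U)<8\kappa$. Each of the $Q$ rates before $\lambda_i$ is at least $\lambda_i/2$, whence $\Lambda_{i-1}\ge64\kappa\lambda_i$. Thus $\lambda_i d(U)<1/8$, as claimed.

Finally, search from the $i$-block of a vertex of $K(C)$. Let $g$ be any outgoing edge of $C$ of class $i$. Lemma~\ref{L:core} gives a path inside $C$ from that vertex to $g$. The path visits only light blocks and moves between them along edges of class $i$, which are hits. So the search lists $g$, and $g$ is a hit too. Event~3 now proves~(ii).
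\end{IEEEproof}

\subsection{Stability of Randomised Contraction on tours}

On paths and cycles a difference does not accumulate. It spreads by a bounded distance in each step, while the region it occupies is itself being contracted.

\begin{lemma}\label{L:tour}
Let $H_0$ and $H'_0$ be graphs with payloads, of maximum degree at most two and with node IDs below $n^2$, chosen independently of the functions $h_t$. Contract both as in Section~\ref{S:tours}. Let $D_t$ be the set of nodes that occur in only one of $H_t$ and $H'_t$, or whose neighbourhoods or payloads differ. Except with probability $O(\ell n^2 2^{-\ell})$, all nodes of $H_\tau$ and $H'_\tau$ are isolated and $|D_t|\le288\ell|D_0|$ for every $t\le\tau$.
\end{lemma}

\begin{IEEEproof}
Call $x$ \emph{low} in step $t$ if the top bit of $h_t(x)$ is zero, and \emph{high} otherwise. Termination follows by the argument of~\cite[Thm.~1]{BBT}. Of $m$ non-isolated nodes, $m/2$ are low in expectation. A non-isolated node chooses a high representative only if it and a fixed neighbour are both high, which has probability $1/4$. So at most $3m/4$ non-isolated nodes remain in expectation. After $3\ell$ steps the expected number is at most $n^2 2^{-\ell}$, and Markov's inequality applies.

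Next, take consecutive nodes $y_1,y_2,y_3,y_4$ on a path in $H_t$. With probability $1/8$, the node $y_2$ is low while $y_1$ and $y_4$ are high, and then $r_t(y_2)=r_t(y_3)$. A path with $24\ell$ nodes contains $6\ell$ disjoint groups of four. As $\kappa\ge24\ell$, the map $r_t$ is injective on it with probability at most $(7/8)^{6\ell}\le2^{-\ell}$.

There are at most $2n^2$ such paths in each graph at each step, so we may assume that $r_t$ is injective on none. Every connected node set $Y$ then satisfies
\begin{equation}\label{E:shrink}
|r_t(Y)|\le|Y|-\lfloor|Y|/(24\ell)\rfloor.
\end{equation}

For each node $y\in D_0$ of $H_0$, put $A^y_0=\{y\}$. Let $A^y_{t+1}$ be the image under $r_t$ of all nodes within distance three of $A^y_t$ in $H_t$. These sets are connected, so the enlargement adds at most six nodes. The right side of~\eqref{E:shrink} is non-decreasing in $|Y|$ and equals $144\ell$ at $|Y|=144\ell+6$. By induction, $|A^y_t|\le144\ell$.

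We claim that the sets $A^y_t$ cover all nodes of $D_t$ that occur in $H_t$. This is clear for $t=0$. Let $x$ be a node of $H_{t+1}$. Its preimage under $r_t$ lies in $N_t[x]$. Its presence, neighbourhood and payload in $H_{t+1}$ are therefore determined by the neighbourhoods and payloads of the nodes within distance two of $x$ in $H_t$.

If $x\in D_{t+1}$, one of these nodes must lie in $D_t$, and hence in some $A^y_t$. A preimage of $x$ is then within distance three of $A^y_t$, so $x\in A^y_{t+1}$. This proves the claim. The same argument applies to $H'_t$, and adding the two bounds completes the proof.
\end{IEEEproof}

\subsection{Space requirements}

Whatever the seed, every table $F$ in Figure~\ref{F:sql} is a subset of $E$. The successor map is a permutation even if $F$ has cycles, so the tour graphs have $O(|V|+|E|)$ nodes and edges. The vertex sketches of a phase are built from at most $2b\ell(|V|+2|E|)$ rows, and contraction never increases the number of payload rows. Each of the $O(\log^2n)$ views thus has $O((|V|+|E|)\log^2n)$ rows.

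The seed consists of $z$ and $L(B+1)+\tau$ polynomials with $\kappa$ coefficients each, which is $\sub$ words. Every scalar function we use can be evaluated in $\sub$ time.

\subsection{Time complexity}

We now combine these results.

\begin{theorem}\label{T:main}
Fix an integer $c\ge1$ and let $n$ be a sufficiently large power of two. Stable Contraction consists of $O(\log^2n)$ non-recursive views, which always hold $O((|V|+|E|)\log^4n)$ rows in total. Fix any graph with IDs below $n$ and any update, and let $a$ be the number of vertices whose label the update changes. With probability at least $1-n^{-c}$ over the seed:
\begin{enumerate}
\item \textit{Result} is correct before and after the update;
\item the update changes $\sub+O(a\log n)$ rows, and the views are maintained in time $\sub+O(a\log^2n)$.
\end{enumerate}
If the output views are not materialised, the terms involving $a$ disappear and a label is retrieved by $O(\log n)$ index lookups.
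\end{theorem}

\begin{IEEEproof}
Let $G$ be the smaller and $G'$ the larger of the two graphs. For both, assume that $T_L=\emptyset$ and that the conclusions of Lemma~\ref{L:ties} hold in every phase. Assume the conclusion of Lemma~\ref{L:tour} for the $LJ+1$ pairs of tour graphs, with their payloads, of the forests $F_{j,\rho}$, $\rho<J$, and $F_L$.

Consider a cell in the sketch of a cluster of some $F_{j,\rho}$. Let $I$ be the set of codes left in it and $\hat x$ their exclusive or. If $|I|\ne1$, then
\[
Z^{\hat x}+\sum_{x\in I}Z^x
\]
is a non-zero polynomial over $\F$ of degree less than $n^2$, and it does not depend on $z$. So the cell passes with probability at most $n^2/|\F|\le2^{-\ell}$. The two graphs have at most $2LJnM$ such cells, and we assume that none passes. By~\eqref{E:roots} and the two lemmas, our assumptions fail with total probability at most $n^{2+o(1)}2^{-\ell}\le n^{-c}$.

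\emph{Correctness.} Suppose that the table $F$ equals $F_{j,\rho}$ at the start of a round. By Lemma~\ref{L:tour}, \textit{Top} holds the sketches of its clusters. Each passing cell yields a true outgoing edge or marker, together with its class. Inactive clusters thus contribute no edge.

Let an active cluster have pick $g^*$. By Lemma~\ref{L:ties}(ii), fewer than $\ell$ other outgoing edges share its class. Each of their codes differs from that of $g^*$ by a non-zero integer with fewer than $2b$ prime factors. Hence, for one of our $2b\ell$ primes, $g^*$ is alone in its cell. That cell passes and $g^*$ is selected.

The round therefore produces $F_{j,\rho+1}$, and by Lemma~\ref{L:ties}(i) the phase produces $F_j$. By induction the last table is $F_L$, a spanning forest of $G$. The final contraction finds the least ID in each of its trees. The same holds for $G'$.

\emph{Changed rows.} Consider one call of \textit{Contract}. The two forests differ in fewer than $2^L5^J$ edges, by Lemma~\ref{L:forest} for an edge update and trivially for a vertex update. The initial payloads differ at no more than two nodes. So $|D_0|=O(2^L5^J)$, and the views building the tours and payloads change in $O(2^L5^J+\log^2n)$ rows.

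The value $r_t(x)$ depends only on $N_t[x]$. A row $(x,y,r_t(x),r_t(y))$ of the edge join can thus change only if $x$ or $y$ lies in $D_t$, and each node takes part in $O(1)$ such rows. A representative, payload or payload join row of $x$ can change only if $x\in D_t$, and there are $O(M)$ of these per node. Step $t$ therefore changes $O(M|D_t|)$ rows.

The views that select picks change in $O(M|D_\tau|)$ rows. Each edge is picked by at most two clusters, so the join with $E$ changes in $O(M|D_\tau|+1)$ rows. Summing over all calls and steps, and applying Lemma~\ref{L:tour}, we obtain
\[
O\bigl(LJ\cdot\tau\cdot M\cdot\ell\cdot2^L5^J\bigr)=\sub
\]
changed rows outside the output views.

In the output views, node $(v,w)$ receives the label of $v$, because representatives stay within their tour. Its row at step $t$ changes only if it lies in $D_t$ or the label of $v$ changes. The relabelled vertices, if any, form one component of $G$, whose tour has fewer than $3a$ nodes. The output views thus add $O(\sum_t|D_t|+a\tau)$ changed rows.

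The time bound follows from the maintenance rules of Section~\ref{S:problem}, since each output view is read by $O(1)$ views and none evaluates a hash function. Without the output views, a label is found by one lookup for each $r_t$ and one in the final payload table.
\end{IEEEproof}

Over $N$ updates the failure probability is at most $Nn^{-c}$. This remains true if updates are chosen after seeing earlier labels, provided nothing else about the views, the seed or the running time is observed. To see this, note that correct labels are determined by the graph. The sequence chosen in response to correct labels is independent of the seed, and the actual run follows it until the first failure.

A batch of updates changes no more rows than its members would one at a time, and it is processed in a single pass through the views.

\section{Conclusions}

Connected components of general graphs have a static, non-recursive, randomised definition under which an update, with high probability, changes only subpolynomially many intermediate rows. Generic view maintenance therefore suffices for subpolynomial dynamic connectivity.

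We have not reached a polylogarithmic bound. Our analysis pays a factor of two for each of the $O(\log n/\log k)$ phases, and a factor polynomial in $k$ and $\log n$ for keeping one order throughout a phase. These costs balance at $\sub$. Whether views can achieve polylogarithmic change, and whether subpolynomial change is possible in linear space, remain open.

\appendix[History independence]

A data structure is strongly history independent~\cite{NT} if observing its memory at several times reveals nothing beyond its logical contents at those times. It suffices that the memory is determined by the logical contents and by random bits drawn at initialisation. Blelloch and Golovin~\cite{BG} give an ordered dictionary with this property. For a capacity of $N$ keys fixed in advance, it supports searches, insertions and deletions in expected time $O(\log N)$.

\begin{corollary}\label{C:hi}
Fix a constant $c$, the universe size $n$ and an upper bound on $|V|+|E|$. There is a strongly history-independent data structure that performs each update in expected time $\sub$ and each connectivity query in expected time $O(\log^2n)$. Each answer is correct with probability at least $1-n^{-c}$. These bounds hold for operation sequences chosen independently of the random bits.
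\end{corollary}

\begin{IEEEproof}
We may assume that $c$ is an integer and $c\ge3$. Omit the output views. Store all other tables and their indexes in one such dictionary, with each key prefixed by the name of its index. Theorem~\ref{T:main} bounds the capacity needed for every seed. Clear all scratch space after each operation. The set of keys is a function of the graph and the seed, so the memory is a function of the graph and the initial random bits.

An update takes $\sub$ expected time when the conclusion of Theorem~\ref{T:main} holds. Otherwise, with probability at most $n^{-3}$, it changes $O(n^2\log^4n)$ rows, which adds $o(1)$ to the expected time. A query compares two labels using $O(\log n)$ searches.
\end{IEEEproof}

\end{document}
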